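# Smooth Parameter Estimation–Based Speed Observers Exist for All Frictionless Mechanical Systems with Two Degrees of Freedom, but Not for Generic Fully Actuated Ones with More

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter estimation–based observer expresses the unmeasured state through a finite-dimensional filter and a constant unknown vector. This paper studies when that is possible for frictionless mechanical systems with measured position in $\mathbb R^n$. For $n=2$ it is always possible, globally and with a linear parameterisation. The speed can then be recovered exactly at every positive time, without excitation. For $n\ge3$, full actuation and a generic inertia matrix, no $C^\infty$ filter of any order gives a Lipschitz parameterisation, even a local and nonlinear one. If such a system is analytic, no analytic filter with a locally Lipschitz output map recovers the speed exactly at a finite time. Both results follow from one partial differential equation, posed on a single level of the kinetic energy.

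## 1. Introduction

Ortega, Bobtsov, Pyrkin and Aranovskiy [1] proposed to observe a nonlinear system by estimating a constant. They solve a partial differential equation (PDE) for coordinates whose derivative is measurable, integrate that derivative, and identify the constant of integration. This parameter estimation–based observer (PEBO) was later generalised by replacing the integrators with a linear time-varying filter [2]. Two questions left open in [1] are when the required coordinates exist, and for which physical systems.

For mechanical systems, [1] covers the case in which a linear change of momenta removes the Coriolis terms. This class was studied in [3] and characterised through Killing vector fields in [4]. With two degrees of freedom it requires constant curvature. Other mechanical systems have been handled with triangular forms [5] or additional coordinates [6], and sufficient conditions for general nonlinear systems are given in [7]. Asymptotic speed observers exist in every dimension [8], but they do not provide an exact expression for the speed. To my knowledge, it was not known whether a sufficiently large smooth filter can always provide one.

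For frictionless systems the answer changes between two and three degrees of freedom.

- With two, every system becomes affine in three unmeasured coordinates, one of which is the kinetic energy. No symmetry is needed.
- With three or more, full actuation and a generic inertia matrix, no $C^\infty$ filter gives a Lipschitz parameterisation of the momenta. The order and structure of the filter are unrestricted.

The link between the two statements is the PDE of [1], restricted to free motion at unit speed. Enough solutions that are linear in the momenta yield an observer. Conversely, under full actuation, any smooth parameterisation forces a nonconstant formal solution that is rational in the momenta.

Several ingredients are known. The virial identity for conformal Killing fields is discussed in [9], and the estimator is the Kalman-like one of [10]. The converse uses the Chen–Fliess expansion [11] and adapts the independence argument for iterated integrals in [12]. The closest genericity result is the absence of nontrivial polynomial first integrals for generic geodesic flows [13]. It does not suffice here, because the PDE has a free right-hand side and its solutions may have poles.

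Section 2 states and proves the main result, and Section 3 discusses its scope. Section 4 treats the pure integrators of [1]. Section 5 gives examples and Section 6 concludes.

## 2. Problem Formulation and Main Result

### 2.1 Speed observation problem

Consider the system

$$
\dot q=M^{-1}(q)p,\qquad \dot p=-\frac{\partial K}{\partial q}+w,\qquad w:=G(q)u-\frac{\partial\mathcal V}{\partial q}, \tag{1}
$$

where $q,p\in\mathbb R^n$, $u\in\mathbb R^m$, $M=M^\top>0$ and $K:=\frac12p^\top M^{-1}p$. All mappings are smooth, meaning $C^\infty$, unless stated otherwise. The signals $q$ and $u$, and hence $w$, are measured. The system is *fully actuated* if $G(q)$ is square and invertible.

Write $v:=M^{-1}p$, and let $X$ be the vector field (1) with $w=0$. The metric $M$ has inner product $\langle\cdot,\cdot\rangle$, covariant derivative $\nabla$ and curvature $R$.

A *filter* of order $N$ is a system

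$$
\dot\xi=F(\xi,q,u),\qquad \xi(0)=\xi_0\in\mathbb R^N, \tag{2}
$$

where $\xi_0$ does not depend on the initial state of (1).

**Definition 1.**

(a) The filter is a *parameterisation* on a nonempty open set $\mathcal O\subset\mathbb R^{2n}$ if, for each initial state $\theta\in\mathcal O$, there is a Lipschitz mapping $\Psi_\theta$ such that
$$p(t)=\Psi_\theta(\xi(t),q(t))$$
for all smooth inputs, until $(\xi,q,p)$ leaves some neighbourhood of $(\xi_0,\theta)$.

(b) The filter is an *exact observer* at time $T>0$ if $\xi$ exists as long as $(q,p)$ does, and
$$p(T)=\Psi(\xi(T),q(T))$$
along all solutions on $[0,T]$ with smooth inputs. Here $\Psi$ is locally Lipschitz on an open set.

No regularity in $\theta$ is required in (a). Both notions will be studied through the PDE

$$
X\phi=c(q)\qquad\text{on the set } 2K=1, \tag{3}
$$

in which $\phi(q,p)$ and $c(q)$ are unknown.

### 2.2 System re-parameterisation

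**Assumption 1.** There exist $\mathcal T:\mathbb R^n\to\mathbb R^{n\times r}$, of rank $n$ everywhere, and $\sigma:\mathbb R^n\to\mathbb R^r$ such that $X(\mathcal T^\top p)=\sigma K$.

Equivalently, (3) has finitely many solutions that are linear in $p$ and together determine $p$. The columns of $\mathcal T$ are conformal Killing fields. Put $\mathcal T^+:=(\mathcal T\mathcal T^\top)^{-1}\mathcal T$.

**Proposition 1.** Under Assumption 1, let $\pi:=\mathcal T^\top p$ and $z:=\mathrm{col}(\pi,K)$. Then $p=\mathcal T^+\pi$ and

$$
\dot z=A(q,u)z+h(q,u),\qquad
A:=\begin{bmatrix}0&\sigma\\ w^\top M^{-1}\mathcal T^+&0\end{bmatrix},\quad
h:=\begin{bmatrix}\mathcal T^\top w\\0\end{bmatrix}. \tag{4}
$$

If $\dot\chi=A\chi+h$ and $\dot\Phi=A\Phi$, with $\Phi(0)$ invertible, then $z=\chi+\Phi\vartheta$ for a constant vector $\vartheta$.

*Proof.* Along (1) we have $\dot\pi=X\pi+\mathcal T^\top w$ and $\dot K=w^\top v$, which is (4). The difference $z-\chi$ solves the homogeneous equation, so $\vartheta=\Phi^{-1}(0)(z(0)-\chi(0))$. ∎

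### 2.3 Consistent estimation

Let $x:=\mathrm{col}(q,\pi,K)$. Appending $\dot q=M^{-1}\mathcal T^+\pi$ to (4) gives $\dot x=\mathbf Ax+\mathbf h$, with measured $\mathbf A$ and $\mathbf h$. Define $\mathbf C$ by

$$
\mathbf Cx:=\mathrm{col}\big(q,(I-\mathcal T^\top\mathcal T^+)\pi\big).
$$

Along solutions this equals the known signal $\mathbf y:=\mathrm{col}(q,0)$. For $\gamma>0$ consider the least-squares estimator

$$
\begin{aligned}
\dot\Omega&=-\gamma\Omega-\mathbf A^\top\Omega-\Omega\mathbf A+\mathbf C^\top\mathbf C,\\
\dot\omega&=-\gamma\omega-\mathbf A^\top\omega+\Omega\mathbf h+\mathbf C^\top\mathbf y,\qquad \hat x=\Omega^{-1}\omega .
\end{aligned}\tag{5}
$$

**Proposition 2.** Suppose Assumption 1 holds with $\sigma(q)\ne0$ for all $q$, and let $u$ be measurable and locally bounded.

(i) If $\Omega(0)=0$ and $\omega(0)=0$, then $\Omega(t)>0$ and $\hat x(t)=x(t)$ for every $t>0$ at which the solution of (1) exists.

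(ii) If $\Omega(0)>0$ and $(q,p,u)$ is bounded, then $|\hat x(t)-x(t)|=O(e^{-\gamma t/2})$ for every $\omega(0)$.

*Proof.* First we show that $(\mathbf A,\mathbf C)$ is observable on every interval, for any continuous $q(\cdot)$ and bounded measurable $w(\cdot)$. Let $(\tilde q,\tilde\pi,\tilde K)$ be a solution of the homogeneous system with zero output. From $\tilde q=0$ we get $\mathcal T^+\tilde\pi=0$. The second output then gives $\tilde\pi=0$. Hence $\sigma\tilde K=0$, and so $\tilde K=0$.

The matrix $\Omega(t)$ is an exponentially weighted observability Gramian plus a term congruent to $\Omega(0)$. It is therefore positive definite for $t>0$. Moreover, $e:=\omega-\Omega x$ satisfies $\dot e=-(\gamma I+\mathbf A^\top)e$. This proves (i).

For (ii), differentiation gives

$$
\frac{d}{dt}\,e^\top\Omega^{-1}e=-\gamma\, e^\top\Omega^{-1}e-|\mathbf C(\hat x-x)|^2 .
$$

It suffices to bound $\Omega(t)$ from below for $t\ge1$. If no bound exists, there are homogeneous solutions on unit intervals, of unit final norm, whose outputs tend to zero in $L^2$. Shift the intervals to $[0,1]$. Along a subsequence, these solutions and $q$ converge uniformly and $w$ converges weak-$*$. The limit contradicts observability. ∎

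### 2.4 Main result

**Definition 2.** For $k\le\infty$, the matrix $M=[m_{ij}]$ is *$k$-generic* if, at a dense set of points, the partial derivatives of orders $0$ to $k$ of the entries $m_{ij}$, $i\le j$, take values that are algebraically independent over $\mathbb Q$.

The $\infty$-generic matrices form a residual set. See remark R1.

**Theorem 1.**

(i) Let $n=2$, with arbitrary $M$, $\mathcal V$ and $G$. Then (1) has a global parameterisation that is affine in three unknown constants. It also has a filter that is an exact observer at every $T>0$, and an observer that converges at any prescribed exponential rate along bounded trajectories with bounded inputs. The filters are analytic if $M,\mathcal V,G$ are.

(ii) Let $n\ge3$, let (1) be fully actuated, and let $M$ be $\infty$-generic. Then no filter is a parameterisation on any open set. If $M,\mathcal V,G$ are analytic, no analytic filter is an exact observer at any time.

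(iii) For each $n\ge3$ and $N$ there is a finite $k$ with the following property. If (1) is fully actuated and $M$ is $k$-generic, no mapping $F$ of order $N$ gives a parameterisation on a common set $\mathcal O$ for all $\xi_0$ in a nonempty open set.

Part (i) follows from Propositions 1, 2 and 4. Parts (ii) and (iii) follow from Propositions 3 and 5, by choosing a point of the dense set of Definition 2 in the open set of Proposition 3.

### 2.5 Necessity of the PDE (3)

Let $n\ge2$ and fix a point $q_*$. Let $\mathbb F$ be the field of fractions of the formal power series ring $\mathbb R[[q-q_*]]$. Smooth functions of $q$ are mapped to $\mathbb F$ by Taylor expansion. Let $\mathbb K$ be the field of fractions of $\mathbb F[p]/(2K-1)$. Since $XK=0$, the operator $X$ is a derivation of $\mathbb K$.

A *rational solution* of (3) at $q_*$ is an element $\phi\in\mathbb K$ with $X\phi\in\mathbb F$. It is *nonconstant* if $\phi\notin\mathbb R$. An element of $\mathbb K$ has *degree* at most $d$ if it is a quotient of polynomials in $p$ of degree at most $d$.

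**Proposition 3.** Let (1) be fully actuated. Suppose that it has a parameterisation, or that it is analytic and has an analytic exact observer. Then (3) has a nonconstant rational solution at each point of a nonempty open set.

If one mapping $F$ gives a parameterisation on $\mathcal O$ for an open set of values $\xi_0$, the degree of these solutions can be bounded in terms of $n$ and $N$.

The proof uses a lemma on iterated integrals. Define the ring homomorphism

$$
\iota:\mathbb K\to\mathbb K[[s]],\qquad \iota(f):=\sum_{k\ge0}\frac{s^k}{k!}X^kf .
$$

It satisfies $\frac{d}{ds}\iota(f)=\iota(Xf)$. Given elements $c_a\in\mathbb F$, associate to each word $\alpha$ in the letters $a$ the series defined by

$$
I_\emptyset:=1,\qquad I_{a\alpha}:=\int_0^s\iota(c_a)I_\alpha .
$$

**Lemma 1.** Let each of the families $c_a\in\mathbb F$ and $b_\beta\in\mathbb K$ be linearly independent over $\mathbb R$. Suppose there is a finite relation

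$$
\sum_{\beta,\alpha}b_\beta\,I_\alpha\,\iota(f_{\beta,\alpha})=0
$$

with $f_{\beta,\alpha}\in\mathbb K$ not all zero. Then (3) has a nonconstant rational solution. Its degree is bounded in terms of the number of terms, the lengths of the words and the degrees of the $f_{\beta,\alpha}$.

*Proof.* Enlarge the set of indices so that it is closed under deletion of the first letter. Order it totally, with longer words coming later.

Divide the relation by the image under $\iota$ of its last nonzero coefficient, so that this coefficient becomes one. Differentiation in $s$ gives a relation with coefficients

$$
Xf_{\beta,\alpha}+\sum_ac_af_{\beta,a\alpha}.
$$

Either these all vanish or the last nonzero index has decreased. Repeating the operation at most as many times as there are indices, we reach a nontrivial relation with

$$
Xf_{\beta,\alpha}=-\sum_ac_af_{\beta,a\alpha}\qquad\text{for all }\beta,\alpha. \tag{6}
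$$

Suppose all its coefficients are real. By (6) and the independence of the $c_a$, those with nonempty words vanish. What remains contradicts the independence of the $b_\beta$.

Hence some coefficient is not real. Choose one whose word is longest. The right-hand side of (6) then lies in $\mathbb F$, so this coefficient is a nonconstant solution. It was obtained by a bounded number of field operations and applications of $X$, which bounds its degree. ∎

*Proof of Proposition 3.* By full actuation we may take $w$ as the input and write $F=F(\xi,q,w)$. Below, $F$ and its partial derivatives $F_\xi,F_q,F_w$ are evaluated at $w=0$. For an exact observer, let $\mathcal O$ be the nonempty open set of states whose free motion exists on $[0,T]$. For a parameterisation, $T$ will be small.

*Step 1: an adjoint equation.* Linearise about the free motion from $\theta\in\mathcal O$, using smooth variations $\delta w$ supported in $(0,T)$. With $D_t$ the covariant time derivative,

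$$
D_t^2\delta q+R(\delta q,v)v=M^{-1}\delta w,\qquad
\delta\dot\xi=F_\xi\delta\xi+F_q\delta q+F_w\delta w,
$$

with zero initial conditions. Let $e_1$ be the first coordinate vector. Since $\delta p_1=\langle e_1,D_t\delta q\rangle+O(|\delta q|)$, the Lipschitz property gives

$$
|\langle e_1,D_t\delta q(T)\rangle|\le L\big(|\delta\xi(T)|+|\delta q(T)|\big).
$$

The variations form a linear space. Hence there are vectors $\lambda_T$ and $a_T$, bounded in terms of $L$, such that

$$
\langle e_1,D_t\delta q(T)\rangle=\lambda_T^\top\delta\xi(T)+\langle a_T,\delta q(T)\rangle
$$

for all $\delta w$. Solve backwards

$$
\dot\lambda=-F_\xi^\top\lambda,\qquad D_t^2P+R(P,v)v+M^{-1}F_q^\top\lambda=0, \tag{7}
$$

from $\lambda(T)=\lambda_T$, $P(T)=e_1$ and $D_tP(T)=a_T$. The quantity

$$
\langle P,D_t\delta q\rangle-\langle D_tP,\delta q\rangle-\lambda^\top\delta\xi
$$

vanishes at $0$ and at $T$, and its derivative is $(P-F_w^\top\lambda)^\top\delta w$. Therefore $P=F_w^\top\lambda$ on $[0,T]$.

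For a parameterisation, $L$ is independent of small $T$, so $P(0)=e_1+O(T)\ne0$. In the analytic case, $P(T)\neq0$ implies that the Taylor series of $P$ at $0$ is nonzero.

Put $\eta:=(\xi,\lambda)$. Let $W$ be the vector field $(F,-F_\xi^\top\lambda)$ in the variables $\eta$, which depends on $q$. Put $\mathcal D:=X+W$ and $P(\eta,q):=F_w^\top\lambda$. The second equation of (7) becomes $E:=E_2+E_1+E_0=0$, where

$$
\begin{aligned}
E_2&=\nabla^2_{v,v}P+R(P,v)v,\\
E_1&=W\nabla_vP+\nabla_v(WP),\\
E_0&=W^2P+M^{-1}F_q^\top\lambda .
\end{aligned}
$$

Here $\nabla$ acts at fixed $\eta$. Each $E_j$ is linear in $\lambda$ and homogeneous of degree $j$ in $p$. We have shown that for each $\theta\in\mathcal O$ there is $\lambda$ with

$$
\mathcal D^kE(\xi_0,\lambda,\theta)=0\ \text{ for all }k,\qquad
\mathcal D^jP(\xi_0,\lambda,\theta)\ne0\ \text{ for some }j. \tag{8}
$$

For a parameterisation one can take $j=0$.

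*Step 2: extension to all speeds.* The equalities in (8) form a linear system in $\lambda$, with coefficients polynomial in $p$. Its rank is maximal on a nonempty open subset of $\mathcal O$. Take any $\theta_*=(q_*,p_*)$ in that subset with $p_*\ne0$.

Cramer's rule gives a basis of the kernel near $\theta_*$ that is smooth in $q$ and polynomial in $p$. One basis vector $\lambda(q,p)$, of degree $d$ in $p$, satisfies both parts of (8) at $\theta_*$. The equalities are polynomial in $p$, so they hold for all $p$ when $q$ is near $q_*$.

Replace $p$ by $p/\varepsilon$ and define

$$
E^\varepsilon:=E_2+\varepsilon E_1+\varepsilon^2E_0,\qquad
\lambda^\varepsilon:=\varepsilon^d\lambda(q,p/\varepsilon).
$$

Since $X$ raises the degree in $p$ by one, we obtain the polynomial identities

$$
\big[(X+\varepsilon W)^kE^\varepsilon\big]_{\eta=(\xi_0,\lambda^\varepsilon)}=0,\qquad k\ge0. \tag{9}
$$

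*Step 3: separating the filter from the motion.* Suppose, for a contradiction, that (3) has no nonconstant rational solution at $q_*$.

Expand $W$ in powers of $\xi-\xi_0$. Going through the coefficients in increasing order, select a basis $c_a\in\mathbb R[[q-q_*]]$ of their real span. Then $W=\sum_ac_aW_a$, where the formal vector fields $W_a$ do not depend on $q$. Only finitely many of them have a nonzero jet of any given order.

Put $W_\emptyset:=\mathrm{id}$ and $W_{a\alpha}:=W_\alpha W_a$. For a constant $\eta_0=(\xi_0,\lambda)$, the Chen–Fliess expansion reads

$$
\sum_k\frac{s^k}{k!}\big[(X+\varepsilon W)^kf\big]_{\eta_0}
=\sum_\alpha\varepsilon^{|\alpha|}I_\alpha\,\iota\big([W_\alpha f]_{\eta_0}\big). \tag{10}
$$

Indeed, the two sides agree at $s=0$, and on each side differentiation in $s$ replaces $f$ by $(X+\varepsilon W)f$.

In $\mathbb K[\varepsilon]^N$ write $\lambda^\varepsilon=\sum_\beta b_\beta\lambda_\beta(\varepsilon)$, with $b_\beta\in\mathbb K$ independent over $\mathbb R$ and $\lambda_\beta\in\mathbb R[\varepsilon]^N$. Put $\eta_\beta:=(\xi_0,\lambda_\beta(\varepsilon))$. By (9), (10) and linearity in $\lambda$,

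$$
\sum_{\beta,\alpha}\varepsilon^{|\alpha|}\,b_\beta I_\alpha\,\iota\big([W_\alpha E^\varepsilon]_{\eta_\beta}\big)=0. \tag{11}
$$

Each power of $\varepsilon$ gives a finite relation. Lemma 1 therefore yields

$$
[W_\alpha E^\varepsilon]_{\eta_\beta}=0\quad\text{in }\mathbb K[\varepsilon]^n,\ \text{ for all }\alpha,\beta. \tag{12}
$$

*Step 4: the contradiction.* Fix $\alpha$, $\beta$ and a real $\varepsilon$, and consider the formal vector field $Y:=[W_\alpha P]_{\eta_\beta}$. The operators $W_\alpha$ commute with $\nabla$. The part of (12) that is even in $p$ therefore gives

$$
\nabla^2_{v,v}Y+R(Y,v)v=\langle v,v\rangle Z,
$$

with $Z$ independent of $v$. The left-hand side is $(\mathcal L_Y\nabla)(v,v)$, the Lie derivative of the connection, which is a symmetric tensor. Put $S:=\mathcal L_YM$. Taking the Lie derivative of $\nabla M=0$ gives

$$
(\nabla_aS)(b,c)=\langle a,b\rangle\langle Z,c\rangle+\langle a,c\rangle\langle Z,b\rangle .
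$$

Consequently, on $2K=1$,

$$
X\big(S(v,v)\big)=2\langle Z,v\rangle=X(\operatorname{tr}_MS).
$$

So $S(v,v)-\operatorname{tr}_MS$ solves (3) and must be constant. Then $X\langle Y,v\rangle=\frac12S(v,v)$ lies in $\mathbb F$, and $\langle Y,v\rangle$ is constant too. It is odd in $p$, so $Y=0$.

This holds for all $\alpha$, $\beta$ and $\varepsilon$. By (10) with $f=P$,

$$
\big[(X+\varepsilon W)^jP\big]_{\eta=(\xi_0,\lambda^\varepsilon)}=0\quad\text{in }\mathbb K[\varepsilon]^n,\ \text{ for all }j.
$$

Up to a unit of $\mathbb R[[q-q_*]]$, the polynomial $2K-1$ is monic in $p_1$. The identity may therefore be evaluated at $q_*$ and any momentum with $2K=1$. Take $\varepsilon=(2K(\theta_*))^{-1/2}$ and $p=\varepsilon p_*$. This contradicts the second part of (8) and proves the first claim.

*Step 5: the degree bound.* Let $\xi_0$ range over an open set $\Xi$. Let $\kappa_k$ be the maximal rank on $\Xi\times\mathcal O$ of the linear forms $E,\dots,\mathcal D^kE$. Then $\kappa_k=\kappa_{k+1}$ for some $k\le N$.

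Near a point where $\kappa_k$ is attained, $\mathcal D^{k+1}E$ is a smooth combination of the earlier forms. By the Leibniz rule, so are all later ones. Take $\xi_0$ from that point and shrink $\mathcal O$. Step 2 then uses only forms of degree at most $N+2$ in $p$, so $d\le N(N+2)$.

Since $j=0$, Step 4 needs (12) only for $\alpha=\emptyset$. This uses only the powers $\varepsilon^0,\dots,\varepsilon^{d+2}$ of (11). These relations involve at most $N(d+1)$ elements $b_\beta$, words of length at most $d+2$, and letters from the $(d+2)$-jet of $W$. Their coefficients have degree at most two. Hence the contradiction requires only the absence of nonconstant solutions up to a degree determined by $n$ and $N$. ∎

### 2.6 Solvability of the PDE (3)

**Proposition 4.** If $n=2$, Assumption 1 holds with $r=2$. It also holds with $r=3$ and $\sigma$ nowhere zero. The mappings are analytic if $M$ is.

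*Proof.* A smooth oriented Riemannian surface has local isothermal coordinates, which are analytic for an analytic metric, and is thus a Riemann surface. By the uniformisation theorem, a simply connected noncompact Riemann surface is conformal to the plane or the disc [14]. Hence there is a diffeomorphism $\zeta$ from $\mathbb R^2$ onto one of these, and a function $\rho>0$, with

$$
M=\rho\,J^\top J,\qquad J:=\partial\zeta/\partial q .
$$

The momenta conjugate to $\zeta$ are $\mathrm{col}(\pi_1,\pi_2)=J^{-\top}p$, and $K=(\pi_1^2+\pi_2^2)/(2\rho)$. Hamilton's equations give

$$
X\pi_i=\sigma_iK,\qquad \sigma_i:=\frac{\partial\log\rho}{\partial\zeta_i},\qquad i=1,2.
$$

This is the case $r=2$. For $r=3$, add $\pi_3:=\zeta_1\pi_1+\zeta_2\pi_2$. It satisfies $X\pi_3=\sigma_3K$ with $\sigma_3=2+\zeta_1\sigma_1+\zeta_2\sigma_2$, so $\sigma$ cannot vanish. ∎

**Proposition 5.** Let $n\ge3$, and suppose (3) has a nonconstant rational solution of degree at most $d$ at $q_*$. Then the derivatives of the $m_{ij}$, $i\le j$, of orders $0$ to $k$ at $q_*$ are algebraically dependent over $\mathbb Q$, where $k$ depends only on $n$ and $d$.

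*Proof.* We show that the PDE determines one derivative of one entry of $\mu:=M^{-1}$, and then count the derivatives that remain free.

*Step 1: a homogeneous solution.* Make the denominator of $\phi$ even in $p$ by multiplying above and below by its value at $-p$. Split the numerator into even and odd parts and homogenise with powers of $2K$. This writes $\phi=\psi_0+\psi_1$ on $2K=1$, where $\psi_j\in\mathbb F(p)$ is homogeneous of degree $j$. The degrees of its numerator and denominator are bounded in terms of $d$.

The operator $X$ reverses parity, so $X\psi_0=0$ and $X\psi_1\in\mathbb F K$. If both functions were in $\mathbb F$, then $\phi$ would be real. Hence there is $\psi\notin\mathbb F$, homogeneous of degree $j\in\{0,1\}$, with

$$
X\psi=cK,\qquad c\in\mathbb F. \tag{13}
$$

Write $\psi=U/V$ with $U$ and $V$ coprime and homogeneous.

*Step 2: a direction.* The differentials $d_p\psi$ and $d_pK$ are not proportional. Otherwise Euler's identity would give $2K\,d_p\psi=j\psi\,d_pK$. For $j=0$ this means $\psi\in\mathbb F$. For $j=1$ it means $\psi^2\in\mathbb FK$, which is impossible because $K$ is irreducible.

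There are therefore $p^0,\nu^0\in\mathbb F^n$ with

$$
V(p^0)\neq0,\qquad (\nu^0)^\top\mu p^0=0,\qquad d_p\psi(p^0)\,\nu^0\ne0 .
$$

Choose $e$ with $(\nu^0)^\top\mu e\ne0$, and put $p(\nu):=p^0-e\,(\nu^\top\mu p^0)/(\nu^\top\mu e)$. The same three conditions hold for $(p(\nu),\nu)$ on a nonempty Zariski open set of vectors $\nu$. This set contains a point of $\mathbb Q^n$.

Make a linear change of coordinates, with rational coefficients, after which $\nu^\top q$ is the first coordinate. This does not affect the conclusion. Now neither $V$ nor $\partial\psi/\partial p_1$ vanishes identically on the hyperplane $\Pi:=\{v_1=0\}$. Normalise one coefficient of $V$ to one. Let $\mathbf a$ list the remaining coefficients of $U$ and $V$, and let $n_a$ be their number.

Since $\dim\Pi\ge2$, the quadratic forms on $\Pi$ make a space of dimension at least three. We can thus choose a monomial $p_gp_l$ whose restriction to $\Pi$ is not an $\mathbb F$-multiple of $K/(\partial\psi/\partial p_1)$.

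*Step 3: solving for derivatives.* With $\partial_i:=\partial/\partial q_i$, equation (13) is

$$
\sum_i\Big(v_i\,\partial_i\psi-\tfrac12\,p^\top(\partial_i\mu)p\;\frac{\partial\psi}{\partial p_i}\Big)=cK .
$$

Multiply by $V^2$ and equate coefficients in $p$. Regard the result as a linear system for $\partial_1\mathbf a$, $\partial_1\mu_{gl}$ and $c$. Its homogeneous version is

$$
v_1\,\frac{U'V-UV'}{V^2}-\tau\,p_gp_l\,\frac{\partial\psi}{\partial p_1}=c'K .
$$

Here $\tau,c'\in\mathbb F$, the polynomials $U',V'$ are homogeneous of the same degrees as $U,V$, and the normalised coefficient is zero in $V'$.

Restriction to $\Pi$ gives $\tau=0$, by the choice of $p_gp_l$, and then $c'=0$. Hence $U'V=UV'$. Coprimality makes $V'$ a scalar multiple of $V$, and the normalisation gives $V'=0$ and $U'=0$. The linear system therefore has a unique solution, which is a rational function of its data.

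*Step 4: counting.* Let $\ell:=n(n+1)/2$. Let $\mathbb L_k$ be the field generated over $\mathbb Q$ by

- the derivatives of order at most $k$ of the $\ell-1$ entries of $\mu$ other than $\mu_{gl}$;
- the derivatives of order at most $k$ of $\mathbf a$ and $\mu_{gl}$ that do not involve $\partial_1$.

Step 3 shows that $\partial_1\mathbf a$ and $\partial_1\mu_{gl}$ lie in $\mathbb L_1$. Since derivatives commute, $\partial_i\mathbb L_k\subset\mathbb L_{k+1}$ for every $i$. Hence $\mathbb L_k$ contains all $\ell\binom{n+k}{n}$ derivatives of order at most $k$ of the $m_{ij}$. Its number of generators is only

$$
(\ell-1)\binom{n+k}{n}+(n_a+1)\binom{n-1+k}{n-1},
$$

which is smaller once $k>n\,n_a$. Those derivatives therefore satisfy a nonzero polynomial relation over $\mathbb Q$. Evaluating it at $q_*$ proves the proposition and completes the proof of Theorem 1. ∎

## 3. Discussion

**R1** For a fixed point and a fixed nonzero polynomial in the derivatives of $M$, nonvanishing is an open and dense condition in the $C^\infty$ topology. Using rational points and rational polynomials shows that $\infty$-genericity is residual.

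Trigonometric polynomials of degree $k$ realise every $k$-jet at every point. Hence almost every inertia matrix whose entries are trigonometric polynomials of a given degree at least $k$ is $k$-generic. Analytic $\infty$-generic matrices also exist. Add to a constant matrix a trigonometric series with independent coefficients, uniformly distributed in small and rapidly shrinking intervals. The sum is almost surely $\infty$-generic.

**R2** Theorem 1(ii) excludes every smooth $z=\phi(q,p)$ that is injective in $p$ and satisfies $\dot z=A(q,u)z+h(q,u)$, in any dimension. By the rank theorem, such a mapping has a smooth left inverse in $p$ on some open set. The filter $(\chi,\Phi)$ of Proposition 1 would then be a parameterisation. This covers the designs of [1, 2], smooth linearisation up to input and output injection, and smooth input-independent transformations of Kazantzis–Kravaris–Luenberger type. The theorem also covers nonlinear filters, and time-varying ones, since a clock can be included in $\xi$.

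**R3** The negative statements concern exactness with $C^\infty$ filters and a fixed initial value. They do not exclude asymptotic observers such as [8], filters of finite smoothness, sliding modes or delays. Nor do they decide the question for a particular robot with $n\ge3$. For such a system, Proposition 3 gives a necessary condition under full actuation.

**R4** The change of behaviour at $n=3$ is visible in Step 3 of the proof of Proposition 5. For $n=2$ the hyperplane $\Pi$ is a line. Every quadratic form on it is a multiple of $K$, so the free function $c$ absorbs the constraint on the inertia matrix.

**R5** Proposition 1 extends to gyroscopic forces $B(q)v$, with $B=-B^\top$, and to damping $-d(q)p$ with scalar $d$. They add linear terms to $\dot\pi$ and the term $-2dK$ to $\dot K$. General viscous friction is not covered.

## 4. Case of Pure Integrators

The design in [1] asks for a mapping $\phi(q,p)$, left invertible in $p$, whose derivative along (1) depends only on $(q,u)$. The next result shows that nonlinear choices of $\phi$ give nothing beyond Killing fields. Recall the symmetric product $\langle Y:Z\rangle:=\nabla_YZ+\nabla_ZY$.

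**Proposition 6.** Suppose the columns of $M^{-1}G$ and their iterated symmetric products span $\mathbb R^n$ at a dense set of points. Then such a mapping $\phi$ exists if and only if the Killing fields of $M$ span $\mathbb R^n$ at every point.

*Proof.* For sufficiency, let the columns of $\mathcal T$ be a basis of the finite-dimensional space of Killing fields, and take $\phi=\mathcal T^\top p$.

For necessity, work in the coordinates $(q,v)$. Let $f$ be the drift of (1), and put $Y^{\mathrm v}:=\sum_iY_i\,\partial/\partial v_i$. Call $Y$ admissible if $Y^{\mathrm v}\phi$ depends only on $q$. The columns of $M^{-1}G$ are admissible, and $f\phi$ depends only on $q$.

Let $Y$ and $Z$ be admissible. The identity $\langle Y:Z\rangle^{\mathrm v}=[Y^{\mathrm v},[f,Z^{\mathrm v}]]$ of [15] gives

$$
\langle Y:Z\rangle^{\mathrm v}\phi=Y(Z^{\mathrm v}\phi)+Z(Y^{\mathrm v}\phi),
$$

so $\langle Y:Z\rangle$ is admissible. By the spanning assumption and continuity, each component of $\phi$ has the form $Y^\top p+a(q)$. The quadratic part of $f\phi$ must vanish, so each $Y$ is a Killing field. Left invertibility forces these fields to span. ∎

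For $n=2$ this condition implies constant Gaussian curvature. Adding the single state $K$ removes that restriction entirely.

## 5. Application to Three Physical Examples

### 5.1 Two-link arm

Here $M$ depends only on $q_2$. With $\Delta:=\det M$, isothermal coordinates are

$$
\zeta_1=q_1+\int\frac{m_{12}}{m_{11}}\,dq_2,\qquad \zeta_2=\int\frac{\sqrt\Delta}{m_{11}}\,dq_2,\qquad \rho=m_{11}.
$$

Then $\pi_1=p_1$ and $\pi_2=\sqrt\Delta\,\dot q_2$. With $\tau:=(m_{11}w_2-m_{12}w_1)/\sqrt\Delta$, equation (4) becomes

$$
\dot\pi_1=w_1,\qquad \dot\pi_2=\frac{m_{11}'}{\sqrt\Delta}K+\tau,\qquad \dot K=\frac{w_1\pi_1+\tau\pi_2}{m_{11}} .
$$

Systems with such a cyclic coordinate also admit triangular forms [5].

### 5.2 Double pendulum on a cart

Theorem 1(ii) leaves room for structured systems with $n\ge3$. Suppose $M=\mathrm{diag}\{M_1(q_1,q_2),M_2(q_1,q_2)\}$, with $M_1$ of size two. Let $p_c,w_c$ be the momenta and forces of the second block, and $w_s$ the forces of the first. Put $K_c:=\frac12p_c^\top M_2^{-1}p_c$. Applying Proposition 4 to $M_1$ gives

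$$
\begin{aligned}
\dot\pi&=\sigma(K-K_c)+\mathcal T^\top\Big(w_s-\frac{\partial K_c}{\partial(q_1,q_2)}\Big),&\dot K&=w^\top v,\\
\tfrac{d}{dt}(p_cp_c^\top)&=w_cp_c^\top+p_cw_c^\top,&\dot p_c&=w_c .
\end{aligned}\tag{14}
$$

This system is affine in $(\pi,K,p_c,p_cp_c^\top)$, so it has a global linear parameterisation as in Proposition 1.

For a double pendulum on a cart, with angles $q_1,q_2$, cart position $q_3$ and total mass $m_0$, the cross term in the kinetic energy is $\dot q_3\dot\beta$, where $\beta=a_1\sin q_1+a_2\sin q_2$. Replacing $q_3$ by $q_3+\beta/m_0$ gives the required block form. Here $M_1$ depends on both angles.

### 5.3 Elbow manipulator

Consider a two-link arm moving in a vertical plane that rotates about a vertical axis, with each link symmetric about that plane. Let $q_1,q_2$ be the shoulder and elbow angles and $q_3$ the base angle. The inertia matrix already has the block form above, with $M_2$ the moment of inertia about the vertical axis. Equation (14) parameterises the three momenta linearly in five constants.

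## 6. Conclusions

The parameter estimation approach applies to every frictionless mechanical system on $\mathbb R^2$, once the kinetic energy is treated as an additional state. With three or more degrees of freedom, full actuation and generic inertia, no $C^\infty$ finite-dimensional filter gives a Lipschitz parameterisation. In both cases the outcome is decided by the PDE of [1] on one energy level.

Three questions remain open.

- For $n\ge3$, close the gap between the sufficient condition of Proposition 1 and the necessary condition of Proposition 3.
- Decide whether the planar three-link arm admits a parameterisation.
- Extend the negative result to underactuated systems.
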